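\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Stochastic Damped L-BFGS on Tame Nonsmooth Losses:\\ Controlling the Variation of the Hessian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods are run on ReLU networks, yet their usual safeguard, which confines the eigenvalues of the inverse Hessian approximation $H_k$ to a fixed interval, is justified by smoothness.
We show that the safeguard is insufficient at kinks.
For any interval around $1$, however narrow, there is a maximum of two strongly convex quadratics on which damped L-BFGS, with standard diminishing steps and with the interval enforced by discarding curvature pairs, stays away from the minimizer from every starting point.

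We then prove that it is enough to control the variation of $H_k$ as well.
Consider a finite sum of tame locally Lipschitz losses, such as the training loss of a ReLU network, and Robbins--Monro step sizes.
If the average change of $H_k$ per iteration tends to zero, however slowly, then almost surely every limit point of a bounded run is stationary in the sense of conservative fields.
No positive bound on the average change suffices.
For subanalytic losses, steps $c/(k+1)$ and total variation $O(k^{1-\vartheta})$ with $\vartheta>0$, a bounded run converges almost surely to a single stationary point.
For the same losses on a bounded region, periodic updates of $H_k$ give a polynomial complexity bound, whose exponent depends on the losses.
\end{abstract}

\section{Introduction and Related Work}

We study the minimization over $\R^n$ of
\begin{equation}\label{eq:problem}
  f(x)=\frac1N\sum_{i=1}^N f_i(x),
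\end{equation}
where each loss $f_i$ is locally Lipschitz and may be neither convex nor differentiable.
The main example is a neural network with ReLU activations or max-pooling.

Stochastic quasi-Newton methods multiply a sampled gradient by a matrix $H_k$ and a step size $\alpha_k$.
When $f$ is smooth, little is required of $H_k$.
It may vary arbitrarily, provided that it is determined by past samples and that its eigenvalues stay in a fixed positive interval \cite{sunehag,wang,dereich}.
Algorithm design has therefore concentrated on the eigenvalues.
Wang et al.\ \cite{wang} damp the L-BFGS update, and Chen et al.\ \cite{chen} add regularization.
In VARCHEN, Lotfi et al.\ \cite{lotfi} monitor the extreme eigenvalues and discard curvature pairs when these leave the interval.
They analyze the method for Lipschitz gradients, but the problem on which it outperforms its competitors is a ReLU network.
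This raises the question of whether eigenvalue control gives convergence on such problems and, if not, what must be added.

Nonsmooth quasi-Newton theory is mostly deterministic and concerns line searches \cite{lewis,asl21,asl26,xie}.
In particular, Asl and Overton \cite{asl21} show that scaled memoryless BFGS can stall at a kink.
No eigenvalue limits are imposed there.
In the stochastic setting, one can smooth the objective first \cite{yousefian}.

For $H_k=I$, Davis et al.\ \cite{ddkl} and Bolte and Pauwels \cite{bp} prove that limit points of bounded stochastic subgradient sequences on tame functions are stationary.
Their proofs pass to a limiting differential inclusion \cite{bhs}.
Xiao et al.\ \cite{xiao} extend this approach to Adam-type methods whose diagonal preconditioner moves by $O(\alpha_k)$ per iteration.
When $H_k$ moves faster, the limiting inclusion allows any convex combination of products of admissible matrices and subgradients, and $f$ need not decrease along its solutions.
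For the deterministic method with $H_k=I$, Lai and Song \cite{lai} obtain convergence of bounded sequences with steps of order $1/k$, and Chzhen and Schechtman \cite{chzhen} obtain rates.
Both use Lipschitz stratifications.
Our argument uses neither a differential inclusion nor such a stratification.

\section*{Our contributions:}
\begin{itemize}
\item Convergence under vanishing variation: for tame losses and eigenvalues in a fixed positive interval, limit points of bounded runs are almost surely stationary if the average of $\|H_{k+1}-H_k\|$ tends to zero (Theorem~\ref{thm:limit}).
For $\alpha_k=c/(k+1)$, this allows total variation $o(k)$ over $k$ iterations, whereas changes of size $O(\alpha_k)$ allow $O(\log k)$.
The result covers variance reduction, sampling without replacement, and matrices that depend on the current batch.
\item Convergence of the iterates and complexity: for subanalytic losses, $\alpha_k=c/(k+1)$ and total variation $O(k^{1-\vartheta})$, bounded runs converge almost surely to one point (Theorem~\ref{thm:iterates}).
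On a bounded region, periodic updates yield $(\delta,\eps)$-stationarity in $O(\delta^{-1}\eps^{-q-2})$ iterations, where $q$ and the constant depend on the problem (Theorem~\ref{thm:complexity}).
\item Sharpness: if damped L-BFGS is updated at every iteration and its eigenvalue limits are enforced by discarding pairs, it can fail from every starting point on a strongly convex problem in the plane.
This happens for limits arbitrarily close to $1$, and hence for arbitrarily small variation (Theorem~\ref{thm:failure}).
\end{itemize}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\conv$ for the convex hull.
The relation $\preceq$ is the semidefinite order, and $e_1$ is the first coordinate vector.

\section{Formulation of the method}

Let $g_i(x)$ be the vector returned as the gradient of $f_i$ at $x$, for instance by backpropagation.
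For a batch $\xi$ of size $m$, where $m$ divides $N$, put $g(x,\xi)=\frac1m\sum_{i\in\xi}g_i(x)$.
An epoch consists of $N/m$ iterations, and $\tilde x_k$ is the first iterate of the epoch that contains $k$.
We study
\begin{equation}\label{eq:iteration}
  x_{k+1}=x_k-\alpha_kH_k\tilde g_k,\qquad \tilde g_k=g(x_k,\xi_k)+w_k .
\end{equation}
Either $w_k=0$ for all $k$, or $w_k=\frac1N\sum_i g_i(\tilde x_k)-g(\tilde x_k,\xi_k)$ for all $k$.
The second choice is the variance reduction used in VARCHEN.
The matrices $H_k$ are symmetric, and we always require
\begin{equation}\label{eq:limits}
  \lambda I\preceq H_k\preceq\Lambda I\qquad\text{for fixed } 0<\lambda\le\Lambda .
\end{equation}
Our positive results hold for any such matrices.

The matrices that motivate them come from the damped L-BFGS update of \cite{wang,lotfi}.
Fix a memory $p\ge1$ and parameters
\begin{equation}\label{eq:parameters}
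  \eta\in(0,1),\qquad 0<\lambda<\underline\gamma\le1\le\overline\gamma<\Lambda .
\end{equation}
Let $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1},\xi_k)-g(x_k,\xi_k)$.
The scaling $h_{k+1}$ is the projection onto $[\underline\gamma,\overline\gamma]$ of $y_k^\top y_k/s_k^\top y_k$ or of its reciprocal.
Both conventions appear in \cite{lotfi}, and either may be fixed for the run.
If the quotient is undefined, take $h_{k+1}=1$.
The damped difference is
\[
  \hat y_k=\theta_ky_k+(1-\theta_k)s_k/h_{k+1},
\]
where $\theta_k$ is the largest number in $[0,1]$ for which $s_k^\top\hat y_k\ge\eta\|s_k\|^2/h_{k+1}$.
The L-BFGS matrix results from $h_{k+1}I$ by applying, for each stored pair $(s,\hat y)$ from oldest to newest,
\begin{equation}\label{eq:bfgs}
  H\leftarrow VHV^\top+\frac{ss^\top}{s^\top\hat y},\qquad V=I-\frac{s\hat y^\top}{s^\top\hat y}.
\end{equation}

VARCHEN discards all pairs but the newest when its eigenvalue estimates leave $[\lambda,\Lambda]$.
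With Lipschitz gradients, one pair can do only bounded harm.
Across a kink, however, $\|\hat y_k\|$ can be of order one while $\|s_k\|$ is of order $\alpha_k$.
The secant equation $H\hat y_k=s_k$ then forces an eigenvalue of at most $\|s_k\|/\|\hat y_k\|$.
To maintain \eqref{eq:limits}, the method must therefore be able to discard the newest pair too.

We call a deletion rule \emph{admissible} if it deletes pairs permanently and oldest first, guarantees \eqref{eq:limits}, and deletes the newest pair only when the matrix built from that pair alone violates \eqref{eq:limits}.
Such rules are practical, since the eigenvalues of an L-BFGS matrix are cheap to compute \cite{erway}.

\section{A stochastic damped L-BFGS with controlled Hessian variation}

We replace smoothness with the model of backpropagation from \cite{bp}.

\begin{assumption}\label{asm:tame}
Each $f_i$ is locally Lipschitz, and $g_i$ is a Borel selection of a locally bounded set-valued map $D_i$ with closed graph and nonempty convex values.
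For every absolutely continuous curve $z(\cdot)$ and almost every $t$,
\begin{equation}\label{eq:chain}
  \tfrac{d}{dt}f_i(z(t))=v^\top z'(t)\qquad\text{for all } v\in D_i(z(t)).
\end{equation}
The restrictions of all $f_i$ and $D_i$ to closed balls are definable in one o-minimal expansion of the real field.
\end{assumption}

Such losses are called \emph{tame}, and $D_i$ is a \emph{conservative field} for $f_i$.
We call the problem \emph{polynomially tame} if the o-minimal structure is polynomially bounded, as it is when the $f_i$ and $D_i$ are subanalytic.
Networks composed of ReLUs, maxima and real-analytic operations, with the fields generated by backpropagation, are polynomially tame \cite{bp,vdm}.
The Clarke subdifferential of a tame loss is another valid choice of $D_i$.
Appendix~\ref{app:proofs} lists the facts about definability that we use.

Put $D=\frac1N\sum_iD_i$, and call $x$ \emph{stationary} if $0\in D(x)$.
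The set $D(x)$ contains the Clarke subdifferential of $f$ and may be larger.
For $\delta\ge0$, we use the Goldstein-type stationarity measure
\[
  \Gamma_\delta(x)=\dist\Bigl(0,\ \frac1N\sum_{i=1}^N\conv\bigcup_{\|z-x\|\le\delta}D_i(z)\Bigr).
\]
From now on $X$ is a closed ball, $G\ge1$ bounds the norms of all elements of the $D_i(x)$ for $x\in X$, and $M=3G\Lambda$.
Each $f_i$ is $G$-Lipschitz on $X$.
As long as the iterates remain in $X$, we have $\|\tilde g_k\|\le3G$ and $\|s_k\|\le M\alpha_k$.

We first measure how badly the subgradient inequality of convex analysis fails around $x\in X$ at scale $r>0$:
\[
  e(x,r)=\frac1r\max\bigl\{f_i(z)-f_i(x)-v^\top(z-x):\ 1\le i\le N,\ z\in X,\ \|z-x\|\le r,\ v\in D_i(z)\bigr\}\ge0 .
\]
Tame functions are semismooth \cite{bdl,dd}, so $e(x,r)\to0$ as $r\to0$ for fixed $x$.
Near a kink this convergence need not be uniform in $x$.
The following lemma is a uniform substitute: every point has only a bounded amount of bad scales.

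\begin{lemma}\label{lem:scale}
Under Assumption~\ref{asm:tame}, there is $K>0$ such that $\int_0^\infty e(x,r)\,\frac{dr}{r}\le K$ for all $x\in X$.
Hence, with $R(\eps)=\exp(K/\eps)$, for all $\eps\in(0,1]$, $x\in X$ and $\rho>0$ there is $r\in[\rho,R(\eps)\rho]$ with $e(x,r)\le\eps$.
If the problem is polynomially tame, this also holds with $R(\eps)=C\eps^{-q}$ for some $C\ge1$ and $q>0$.
\end{lemma}

We use the lemma on a \emph{block} of $P$ consecutive iterations $a,\dots,a+P-1$.
Let $\pi_k\in\R^N$ list the frequencies of the indices in $\xi_k$, so that $g(x,\xi_k)=\sum_i\pi_{k,i}g_i(x)$, and let $\bar\pi=(1/N,\dots,1/N)$.
The block has duration $\tau=P\alpha_a$ and mean speed $U=\|x_{a+P}-x_a\|/\tau$.
Its sampling imbalance and its irregularity are
\begin{align*}
  \sigma&=\frac1P\max_{a\le j<l\le a+P}\Bigl(\Bigl\|\sum_{k=j}^{l-1}(\pi_k-\bar\pi)\Bigr\|_1+\Bigl\|\sum_{k=j}^{l-1}w_k\Bigr\|\Bigr),\\
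  \omega&=\frac1P+\sigma+\max_{a\le k<a+P}\frac{\|\alpha_kH_k-\alpha_aH_a\|}{\alpha_a}.
\end{align*}
The next theorem takes the place of the descent lemma of smooth optimization.
It is deterministic, and its constants do not depend on the step sizes or on $P$.

\begin{theorem}\label{thm:descent}
Under Assumption~\ref{asm:tame}, there are $c,C>0$ and a nondecreasing function $\psi:(0,\infty)\to(0,1]$ with $\psi(0+)=0$, depending only on the $f_i$, the $D_i$, $X$, $\lambda$ and $\Lambda$, with the following property.
If the step sizes are positive and nonincreasing and $x_0,\dots,x_{a+P}\in X$, then
\begin{align}
  f(x_{a+P})-f(x_a)&\le-c\tau U^2+C\tau\psi(\omega),\label{eq:descent}\\
  \Gamma_{M\tau}(x_k)^2&\le C\bigl(U^2+\psi(\omega)\bigr)\qquad(a\le k\le a+P).\label{eq:speed}
\end{align}
If the problem is polynomially tame, one can take $\psi(\omega)\le C\omega^\beta$ for some $\beta\in(0,1)$.
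\end{theorem}

The proof borrows three ideas.
Semismoothness around a fixed point drives the analysis of generalized gradient methods in \cite{ermoliev}.
Comparison with an earlier iterate is the device behind the last-iterate bounds of \cite{shamir}.
The selection of a good scale from a bounded total defect is modeled on quantitative stratification \cite{cheeger}.

Theorem~\ref{thm:descent} asks only that $H_k$ be nearly constant over many iterations, even if the iterates barely move during that time.
Algorithm~\ref{alg:main} achieves this by rebuilding $H_k$ only at a set $\mathcal K$ of refresh times.
Spaced updates go back to Byrd et al.\ \cite{byrd}, who use a fixed period on smooth problems.

\begin{algorithm}[htbp]
\caption{Stochastic damped L-BFGS with controlled norm and variation}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose $x_0$, step sizes $\alpha_k$, a memory $p$, parameters \eqref{eq:parameters}, an admissible deletion rule and refresh times $\mathcal K\subset\mathbb N$. Set $H_0=I$.
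\FOR{$k=0,1,\dots$}
\STATE Sample $\xi_k$, form $\tilde g_k$, and set $x_{k+1}=x_k-\alpha_kH_k\tilde g_k$.
\STATE If $s_k\ne0$, store $(s_k,\hat y_k)$. Keep at most the $p$ newest pairs.
\IF{$k+1\in\mathcal K$}
\STATE Apply the deletion rule and build $H_{k+1}$ from the remaining pairs by \eqref{eq:bfgs}.
\ELSE
\STATE Set $H_{k+1}=H_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A frozen matrix is represented by a copy of its pairs, so storage remains $O(np)$.

\section{Convergence and Complexity Analysis}

We allow both common ways of sampling.

\begin{assumption}\label{asm:sampling}
One of the following holds.
\begin{itemize}
\item[(I)] Each $\xi_k$ is a uniformly random batch, independent of the $\sigma$-field $\mathcal F_k$ generated by $x_0$ and $(\xi_j,H_j)_{j<k}$.
\item[(W)] The batches of each epoch partition $\{1,\dots,N\}$, in an arbitrary way.
\end{itemize}
\end{assumption}

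\begin{assumption}\label{asm:steps}
The step sizes are deterministic, positive and nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.
In case (I), also $\sum_k\alpha_k^2<\infty$.
\end{assumption}

Let $k^+$ be the largest index with $\sum_{k\le j<k^+}\alpha_j\le1$.
The asymptotic average variation of the matrices is
\[
  \nu=\limsup_{k\to\infty}\sum_{k\le j<k^+}\alpha_j\|H_{j+1}-H_j\| .
\]

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{asm:tame}--\ref{asm:steps} hold for iteration \eqref{eq:iteration} with \eqref{eq:limits}.
\begin{itemize}
\item[(a)] Almost surely on the event that the iterates are bounded and $\nu=0$, the sequence $f(x_k)$ converges and every limit point of $(x_k)$ is stationary.
\item[(b)] For every ball $X$ and $\eps>0$ there is $\nu_0>0$, independent of the step sizes, such that the following holds almost surely on the event that all iterates lie in $X$ and $\nu\le\nu_0$.
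Every limit point is within $\eps$ of a stationary point, and $\limsup f(x_k)-\liminf f(x_k)\le\eps$.
\end{itemize}
\end{theorem}

Clearly $\nu=0$ if $\|H_{k+1}-H_k\|\to0$.
Suppose instead that the changes of $H_k$ are eventually at least $P$ iterations apart.
By monotonicity, the step sizes at the changes in $[k,k^+)$ then sum to at most $\alpha_k+1/P$, so $\nu\le\Lambda/P$.
Thus part (a) applies to Algorithm~\ref{alg:main} whenever the gaps in $\mathcal K$ tend to infinity, and part (b) applies to long fixed periods.
For $\alpha_k=c/(k+1)$ we have $k^+=O(k)$, so $\nu=0$ whenever $\sum_{j<k}\|H_{j+1}-H_j\|=o(k)$.

These are the step sizes in the almost sure analysis of \cite{lotfi}.
For them, a slightly stronger condition gives convergence of the whole sequence.

\begin{theorem}\label{thm:iterates}
Let Assumptions~\ref{asm:tame} and~\ref{asm:sampling} hold for iteration \eqref{eq:iteration} with \eqref{eq:limits}, and let the problem be polynomially tame.
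Let $\alpha_k=c/(k+1)$ with $c>0$, and let $\vartheta\in(0,1)$.
Almost surely on the event that the iterates are bounded and
\[
  \sum_{j<k}\|H_{j+1}-H_j\|=O(k^{1-\vartheta}),
\]
the sequence $(x_k)$ converges to a stationary point.
\end{theorem}

Algorithm~\ref{alg:main} satisfies the variation condition with $\mathcal K=\{\lceil t^{r}\rceil:t\in\mathbb N\}$ for any $r>1$.
Our last positive result concerns constant step sizes.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{asm:tame} and~\ref{asm:sampling} hold for iteration \eqref{eq:iteration} with \eqref{eq:limits}, and let the problem be polynomially tame.
There are $C,q>0$, depending only on the $f_i$, the $D_i$, $X$, $\lambda$ and $\Lambda$, with the following property.
Given $\delta,\eps\in(0,1]$, set
\[
  P=\lceil C\eps^{-q}\rceil,\qquad \alpha_k=\frac{\delta}{MP},\qquad T=P\lceil C\delta^{-1}\eps^{-2}\rceil ,
\]
and suppose that $H_k=H_{k-1}$ unless $P$ divides $k$. Then
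\[
  \E\Bigl[\mathbf 1_{\{x_0,\dots,x_T\in X\}}\,\frac1T\sum_{k<T}\Gamma_\delta(x_k)^2\Bigr]\le\eps^2 .
\]
In case (W), if $X$ contains every point within distance $1$ of $\{f\le f(x_0)\}$, then $\min_{k<T}\Gamma_\delta(x_k)\le\eps$ on every run, with no assumption on the iterates.
\end{theorem}

The exponent $q$ is not explicit.
Methods that evaluate gradients at randomized points attain universal exponents \cite{cutkosky}.
Theorem~\ref{thm:complexity} concerns the plain iteration \eqref{eq:iteration}, which involves no such randomization.

\section{A counterexample}

We now refresh at every iteration, as VARCHEN does.
Write $x=(u,z)\in\R^2$, and for $0<b<1/4$ let
\begin{equation}\label{eq:example}
  f(x)=\max\{q_4(x),\,q_{-1}(x)\},\qquad q_a(u,z)=\tfrac12(u^2+z^2)+au(1+bz).
\end{equation}
This function is semialgebraic and strongly convex.
Both pieces are active at the origin, with gradients $4e_1$ and $-e_1$, so the origin is the only stationary point for $D=\partial f$.
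We take $f_i=f$ for all $i$.
The oracle returns the gradient of the active piece, and that of $q_{-1}$ in a tie.
In particular, there is no sampling noise.

\begin{theorem}\label{thm:failure}
For any parameters \eqref{eq:parameters} there is $b>0$ with the following property.
Run Algorithm~\ref{alg:main} on \eqref{eq:example} with $\mathcal K=\mathbb N$, any memory, any admissible deletion rule and any starting point.
Suppose that $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\alpha_k/2\le\alpha_{k+1}\le\alpha_k$.
Then the iterates $x_k=(u_k,z_k)$ are bounded, $u_k\to0$, and
\[
  \liminf_{k\to\infty}z_k\ge\frac{b}{320\,\overline\gamma}>0 .
\]
In particular, no limit point is stationary.
\end{theorem}

The failure arises because the method learns the curvature correctly.
After a step within one piece, it moves approximately toward the minimizer of that piece.
This point lies across the kink and has $z>0$, so the zigzag across the kink carries the iterates uphill.

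Taking $\lambda=1-\eps$ and $\Lambda=1+\eps$ gives $\|H_{k+1}-H_k\|\le2\eps$ for all $k$.
Hence the condition $\nu=0$ in Theorem~\ref{thm:limit}(a) cannot be replaced by $\nu\le\nu_0$ for any universal $\nu_0>0$.
Theorem~\ref{thm:failure} does not cover the original VARCHEN rule, which keeps a pair that straddles the kink and thereby gives up \eqref{eq:limits}.

\section{Conclusion}

On nonsmooth losses, eigenvalue limits alone do not make a stochastic quasi-Newton method converge.
On tame finite sums, they do make the limit points of bounded runs stationary once the average variation of $H_k$ vanishes.
Damped L-BFGS meets this condition when its refreshes are gradually spaced out.
We have not shown any acceleration over the stochastic subgradient method.
It also remains open whether the exponent in Theorem~\ref{thm:complexity} can be made independent of the losses, and whether the analysis extends to expectations that are not finite sums.

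\appendix
\section{Proofs}\label{app:proofs}

We use the following standard facts \cite{vdd,vdm}.
\begin{itemize}
\item[(T1)] Sets described by first-order formulas in definable sets are definable.
A definable subset of $\R$ is a finite union of points and intervals.
A definable family of nonempty sets has a definable selection.
\item[(T2)] Let $\phi:Z\times I\to\R^d$ be definable, where $I$ is an interval.
There is $J$ such that, for each $z\in Z$, the interval $I$ splits into finitely many points and at most $J$ open intervals on which every coordinate of $\phi(z,\cdot)$ is $C^1$ and monotone.
\item[(T3)] In a polynomially bounded structure, a positive definable function on $(0,s_0)$ is asymptotic to $cs^r$ as $s\downarrow0$, for some $c>0$ and $r\in\R$.
\end{itemize}
The constants $c,C>0$ may change from line to line.

\subsection{The descent inequality}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
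The maximum defining $e(x,r)$ is attained, because each $D_i$ has compact graph over $X$.
By (T1), choose a maximizer $(i,z,v)$ definably in $(x,r)$, and put
\[
  d=\frac{z-x}{r},\qquad \phi=\frac{f_i(z)-f_i(x)}{r}.
\]
Then $\|d\|\le1$, $|\phi|\le G$ and $e=\phi-v^\top d$.
Apply (T2) to $(i,d,\phi)$ and fix $x$.
On each of the at most $J$ resulting intervals, $i$ is constant and $z=x+rd$ is $C^1$ in $r$.
By \eqref{eq:chain}, for almost every $r$ in such an interval,
\[
  \phi+r\phi'=v^\top(d+rd'),\qquad\text{that is,}\qquad \frac{e(x,r)}{r}=v^\top d'-\phi' .
\]
Monotonicity gives $\int\|d'\|\le2n$ and $\int|\phi'|\le2G$ on the interval.
The integral bound therefore holds with $K=2(n+1)GJ$, which does not depend on $x$.

If $e(x,r)>\eps$ throughout $[\rho,\rho\exp(K/\eps)]$, the integral would exceed $K$.
This proves the second assertion.
Finally, let $R^*(\eps)$ be the infimum of the numbers $R\ge1$ for which that assertion holds for all $x$ and $\rho$.
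The function $R^*$ is finite, nonincreasing and definable.
In the polynomially tame case, (T3) gives $R^*(\eps)+1\le C\eps^{-q}$ on $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Shift indices so that $a=0$, and put $\alpha=\alpha_0$ and $B=H_0^{-1}$.
For $0\le k<P$,
\begin{equation}\label{eq:frozen}
  \|s_k\|\le M\alpha,\qquad \|Bs_k+\alpha\tilde g_k\|=\|B(\alpha_kH_k-\alpha H_0)\tilde g_k\|\le3G\alpha\omega/\lambda .
\end{equation}
Fix $\eps\in(0,\frac12]$, let $R=R(\eps^2)$ be given by Lemma~\ref{lem:scale}, and suppose that $\omega\le\eps^4/R$.
We first show that
\begin{equation}\label{eq:tilted}
  f(x_P)-f(x_0)\le\tau(-\eps U+C_3\eps^2),
\end{equation}
where $C_3\ge M$ depends only on $G$, $\lambda$ and $\Lambda$.
For a constant $A>0$ to be chosen, let $j$ minimize
\[
  \Phi(k)=f(x_k)+\eps\|x_k-x_0\|-A\eps^2\alpha k\qquad\text{over }0\le k\le P .
\]
We claim that $j>(1-\eps^2)P$. Suppose the contrary.

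\emph{Step 1: a good window after $j$.}
Let $\ell_0=\eps^2P/R$.
Since $1\le P\omega\le\eps^2\ell_0$, we have $\ell_0\ge4$.
Lemma~\ref{lem:scale} provides $r\in[M\alpha\ell_0,\,M\alpha\eps^2P]$ with $e(x_j,r)\le\eps^2$.
Put $\ell=\lfloor r/(M\alpha)\rfloor$.
Then $4\le\ell\le\eps^2P$, so $j+\ell\le P$, and
\begin{equation}\label{eq:window}
  r\le2M\alpha\ell,\qquad 1\le P\omega\le2\eps^2\ell,\qquad \omega\le\eps^2 .
\end{equation}
For $0\le l\le\ell$, write $\Delta_l=x_{j+l}-x_j$ and $F_l=f(x_{j+l})-f(x_j)$.
Note that $\|\Delta_l\|\le M\alpha\ell\le r$.

\emph{Step 2: comparison with $x_j$.}
For $0\le t\le\ell$, \eqref{eq:frozen} and \eqref{eq:window} give
\[
  \tfrac12\Delta_t^\top B\Delta_t
  =\sum_{l<t}\bigl(\Delta_l^\top Bs_{j+l}+\tfrac12s_{j+l}^\top Bs_{j+l}\bigr)
  \le-\alpha\sum_{l<t}\tilde g_{j+l}^\top\Delta_l+C\eps^2\alpha^2\ell^2 .
\]
By the choice of $r$, we have $g_i(x_{j+l})^\top\Delta_l\ge f_i(x_{j+l})-f_i(x_j)-\eps^2r$ for every $i$.
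Averaging with the weights $\pi_{j+l}$ yields $\tilde g_{j+l}^\top\Delta_l\ge F_l-\eps^2r+Z_l$, where
\[
  Z_l=\sum_i\Bigl(\pi_{j+l,i}-\frac1N\Bigr)\bigl(f_i(x_{j+l})-f_i(x_j)\bigr)+w_{j+l}^\top\Delta_l .
\]
The sequences $f_i(x_{j+l})-f_i(x_j)$ and $\Delta_l$ vanish at $l=0$, and their increments have size at most $GM\alpha$.
Summation by parts and the definition of $\sigma$ therefore give
\[
  \Bigl|\sum_{l<t}Z_l\Bigr|\le\ell\,GM\alpha\,P\sigma\le2GM\eps^2\alpha\ell^2 .
\]
Combining these bounds with $B\succeq I/\Lambda$, we obtain
\begin{equation}\label{eq:compare}
  \frac{\|\Delta_t\|^2}{2\Lambda}+\alpha\sum_{l<t}F_l\le C_1\eps^2\alpha^2\ell^2\qquad(0\le t\le\ell),
\end{equation}
where $C_1$ depends only on $G$, $\lambda$ and $\Lambda$.

\emph{Step 3: the contradiction.}
Since $\Phi(j+l)\ge\Phi(j)$, we have
\[
  F_l\ge-\eps\|\Delta_l\|+A\eps^2\alpha l .
\]
Define $\zeta$ by $\max_{l\le\ell}\|\Delta_l\|=\zeta\eps\alpha\ell$.
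At a maximizing index $t$, inequality \eqref{eq:compare} gives $\zeta^2/(2\Lambda)-\zeta\le C_1$.
Hence $\zeta\le C_2$ for a constant $C_2$ that does not depend on $A$.
At $t=\ell$, it gives $-\zeta+A(\ell-1)/(2\ell)\le C_1$, and so $A\le4(C_1+C_2)$.
The choice $A=4(C_1+C_2)+1$ makes this impossible, which proves the claim.

It follows that
\[
  \Phi(P)\le\Phi(j)+(G+1)M\alpha(P-j)\le\Phi(0)+(G+1)M\eps^2\tau .
\]
This is \eqref{eq:tilted} with $C_3=A+(G+1)M$.

\emph{Step 4: proof of \eqref{eq:descent}.}
Let $\psi_0(\omega)$ be the least $t\in(0,\frac14]$ with $\omega\le t^2/R(t)$, and let $\psi_0(\omega)=\frac14$ if there is no such $t$.
Put $\psi(\omega)=\max\{\psi_0(\omega),\min(\omega,1)\}$.
This function is nondecreasing and $\psi(0+)=0$.
If $R(t)=Ct^{-q}$, then $\psi(\omega)\le C\omega^{1/(q+2)}$.

If such a $t$ exists, apply \eqref{eq:tilted} with $\eps=\max\{\psi_0(\omega)^{1/2},\,U/(2C_3)\}$.
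This is allowed because $U\le M\le C_3$ and $t^2/R(t)$ is increasing.
We obtain
\[
  f(x_P)-f(x_0)\le\tau\bigl(-U^2/(4C_3)+C_3\psi_0(\omega)\bigr).
\]
Otherwise $\psi(\omega)\ge\frac14$, and \eqref{eq:descent} follows for large $C$ from $U\le M$ and $f(x_P)-f(x_0)\le GM\tau$.

\emph{Step 5: proof of \eqref{eq:speed}.}
Let $n_i=\sum_{k<P}\pi_{k,i}$.
We can write $\sum_{k<P}\pi_{k,i}g_i(x_k)=n_i\bar v_i$ with $\bar v_i\in\conv\{g_i(x_k):k<P\}$.
Put $\bar v=\frac1N\sum_i\bar v_i$.
All iterates of the block are within $M\tau$ of each other, so $\Gamma_{M\tau}(x_k)\le\|\bar v\|$ for $0\le k\le P$.
The definition of $\sigma$ and \eqref{eq:frozen} give
\[
  \Bigl\|\sum_{k<P}\tilde g_k-P\bar v\Bigr\|\le GP\sigma,\qquad
  \Bigl\|B(x_P-x_0)+\alpha\sum_{k<P}\tilde g_k\Bigr\|\le3G\tau\omega/\lambda .
\]
Hence $\|\bar v\|\le U/\lambda+C\omega$.
Since also $\|\bar v\|\le G$, we get $\|\bar v\|\le C(U+\min(\omega,1))$, and \eqref{eq:speed} follows.
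\end{proof}

Together, \eqref{eq:descent} and \eqref{eq:speed} imply
\begin{equation}\label{eq:combined}
  f(x_{a+P})-f(x_a)\le-c\tau\max_{a\le k\le a+P}\Gamma_{M\tau}(x_k)^2+C\tau\psi(\omega).
\end{equation}

\subsection{Sampling and stationary values}

In the proofs of Theorems~\ref{thm:limit}--\ref{thm:complexity}, we define $\sigma$ with $w_k\mathbf 1_{\{\tilde x_k\in X\}}$ in place of $w_k$.
This changes nothing on runs that stay in $X$.

\begin{lemma}\label{lem:sampling}
For every block, $\sigma\le2+2G$.
In case (I), $\E[\sigma\mid\mathcal F_a]\le CP^{-1/2}$.
In case (W), $\sigma\le C/P$.
Here $C$ depends only on $G$ and $N$.
\end{lemma}

\begin{proof}
Either $w_k=0$ or $w_k=-\sum_i(\pi_{k,i}-1/N)g_i(\tilde x_k)$.
The two kinds of summands in $\sigma$ are thus bounded by $2$ and $2G$.
In case (I) they are martingale differences, and Doob's $L^2$ inequality gives the bound.
In case (W) they sum to zero over each full epoch, so at most $2N$ terms of any sum remain.
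\end{proof}

Part (b) of the next lemma and the case $\delta=0$ of part (c) are known \cite{bp}.
The argument for them goes back to Kurdyka \cite{kurdyka}.

\begin{lemma}\label{lem:values}
Let Assumption~\ref{asm:tame} hold.
\begin{itemize}
\item[(a)] If a compact set contains no stationary point, then $\Gamma_\delta\ge\kappa$ on it for some $\delta,\kappa>0$.
\item[(b)] The function $f$ takes finitely many values at the stationary points in $X$.
\item[(c)] If the problem is polynomially tame and $f^*\in f(X)$, there are $\mu,\mu'\in(0,1)$ and $C,s_0>0$ such that, for all $\delta\in[0,1]$ and all $x\in X$ with $|f(x)-f^*|\le s_0$,
\[
  |f(x)-f^*|^\mu\le C\bigl(\Gamma_\delta(x)+\delta^{\mu'}\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Each $D_i$ is upper semicontinuous with compact convex values. Therefore
\begin{equation}\label{eq:lsc}
  \liminf_t\Gamma_{\delta_t}(x_t)\ge\Gamma_0(x)\qquad\text{whenever }x_t\to x\text{ and }\delta_t\to0 .
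\end{equation}
Part (a) follows by compactness.

For $t$ in the interval $f(X)$, let $\varphi(t)=\min\{\|v\|:x\in X,\ f(x)=t,\ v\in D(x)\}$, and choose minimizers $x(t)$, $v(t)$ definably.
By (T2), $x(\cdot)$ is piecewise $C^1$ and $\int\|x'\|<\infty$.
Averaging \eqref{eq:chain} over $i$ gives $1=v(t)^\top x'(t)$ for almost every $t$, so $\int dt/\varphi(t)<\infty$.
The definable set $\{\varphi=0\}$ thus has measure zero, and it is finite by (T1).
This proves (b).

For (c), consider each side of $f^*$ that meets $f(X)$.
By (T3), $\varphi(f^*\pm s)$ is asymptotic to a multiple of a power of $s$.
The exponent is less than $1$ because $1/\varphi$ is integrable.
Hence there are $\mu\in(0,1)$ and $c_0,s_0>0$ such that $\Gamma_0(x)\ge2c_0|f(x)-f^*|^\mu$ whenever $x\in X$ and $|f(x)-f^*|\le s_0$.

For $s\in(0,s_0]$, let $\delta^*(s)$ be the supremum of those $\delta\in[0,1]$ for which
\[
  \Gamma_\delta(x)\ge c_0|f(x)-f^*|^\mu\qquad\text{for all }x\in X\text{ with }s\le|f(x)-f^*|\le s_0 .
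\]
By \eqref{eq:lsc} and compactness, $\delta^*(s)>0$.
The function $\delta^*$ is nondecreasing.
It is definable, since convex hulls are definable by Carath\'eodory's theorem.
So $\delta^*(s)\ge c_1s^r$ for some $c_1>0$ and $r\ge1$.
Now let $s=|f(x)-f^*|>0$.
If $\delta<\delta^*(s)$, then $s^\mu\le\Gamma_\delta(x)/c_0$.
Otherwise $s^\mu\le(\delta/c_1)^{\mu/r}$.
\end{proof}

\subsection{Convergence and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Part (a) follows from part (b) by taking countably many balls and values of $\eps$, since the stationary set is closed.
We prove (b), and work on the event that all iterates lie in $X$.

\emph{Step 1: descent over time windows.}
We show that there are $c>0$ and a deterministic nondecreasing function $\chi$ with $\chi(0+)=0$, both independent of the step sizes, for which the following holds almost surely.
Let $k_t\to\infty$ and $S\in(0,1]$, and let $l_t$ be the largest index with $\sum_{k_t\le k<l_t}\alpha_k\le S$.
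If $\Gamma_\delta(x_k)\ge\kappa$ for $k_t\le k\le l_t$ and all large $t$, where $\delta,\kappa>0$, then
\begin{equation}\label{eq:timewindow}
  \limsup_t\bigl(f(x_{l_t})-f(x_{k_t})\bigr)\le-c\kappa^2S+\chi(\nu).
\end{equation}

Fix $P$ and use the blocks $I_j=\{jP,\dots,(j+1)P-1\}$, with associated quantities $\tau_j$, $\sigma_j$ and $\omega_j$.
The numbers $d_j=P(\alpha_{jP}-\alpha_{(j+1)P})$ are summable, and $P\alpha_k\le\tau_j\le P\alpha_k+d_j$ for $k\in I_j$.
Consequently
\[
  \tau_j\omega_j\le\frac{\tau_j}{P}+\tau_j\sigma_j+P\sum_{k\in I_j}\alpha_k\|H_{k+1}-H_k\|+(P+1)\Lambda d_j .
\]
In case (I), the martingale $\sum_j\tau_j(\sigma_j-\E[\sigma_j\mid\mathcal F_{jP}])$ is bounded in $L^2$.
Almost surely, it therefore converges for every $P$.

Let $\sum^{(t)}$ denote summation over the blocks contained in $[k_t,l_t)$.
These blocks omit at most $2P$ indices of that interval, so $\sum^{(t)}\tau_j\to S$.
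In both sampling cases, Lemma~\ref{lem:sampling} and the definition of $\nu$ give
\[
  \limsup_t\ \textstyle\sum^{(t)}\tau_j\omega_j\le CP^{-1/2}+P\nu .
\]
Since $\psi$ is nondecreasing and at most $1$, we have $\psi(\omega)\le\psi(P^{-1/4})+P^{1/4}\omega$.
Now sum \eqref{eq:combined} over these blocks.
For large $t$ we have $M\tau_j\le\delta$, and the omitted steps change $f$ by $o(1)$.
As $P$ is arbitrary, \eqref{eq:timewindow} follows with
\[
  \chi(\nu)=C\inf_{P\ge1}\bigl\{\psi(P^{-1/4})+P^{-1/4}+P^{5/4}\nu\bigr\}.
\]

\emph{Step 2: choice of $\nu_0$.}
Let $X_\eps$ be the compact set of points of $X$ at distance at least $\eps$ from every stationary point.
By Lemma~\ref{lem:values}(a), $\Gamma_{2\delta_0}\ge\kappa_0$ on $X_\eps$ for some $\delta_0,\kappa_0>0$.
Put $S_0=\min\{1,\delta_0/(2M)\}$ and $\eps'=\min\{\eps,\,c\kappa_0^2S_0/4\}$.

By Lemma~\ref{lem:values}(b), there are finitely many intervals $[a_i,b_i]$, $i\ge1$, with $a_i<b_i$ and the following two properties.
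None of them contains the value of $f$ at a stationary point of $X$.
Every subinterval of $f(X)$ longer than $\eps'$ contains one of them in its interior.
Choose $\delta_i,\kappa_i>0$ with $\Gamma_{\delta_i}\ge\kappa_i$ on $X\cap f^{-1}[a_i,b_i]$, and put $S_i=\min\{1,(b_i-a_i)/(2GM)\}$.
Finally, choose $\nu_0>0$ with $\chi(\nu_0)\le\frac12c\kappa_i^2S_i$ for all $i\ge0$.

\emph{Step 3: conclusion.}
Let $\nu\le\nu_0$, and suppose that $\limsup f(x_k)-\liminf f(x_k)>\eps'$.
Then, for some $i\ge1$, the values $f(x_k)$ pass infinitely often from below $a_i$ to above $b_i$.
In the $t$-th passage, let $k_t$ be the last index at which $f(x_k)\le(a_i+b_i)/2$, and take $S=S_i$.
Since $|f(x_{k+1})-f(x_k)|\le GM\alpha_k$, the passage is not complete by time $l_t$.
For large $t$, we thus have $f(x_k)\in[a_i,b_i]$ on $[k_t,l_t]$ and $f(x_{l_t})\ge f(x_{k_t})$.
This contradicts \eqref{eq:timewindow}.
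Hence $\limsup f(x_k)-\liminf f(x_k)\le\eps'$.

Suppose next that $x_{k_t}\to\bar x\in X_\eps$, and take $S=S_0$.
For large $t$, the iterates on $[k_t,l_t]$ are within $\delta_0$ of $\bar x$, so they satisfy $\Gamma_{\delta_0}(x_k)\ge\Gamma_{2\delta_0}(\bar x)\ge\kappa_0$.
By \eqref{eq:timewindow}, $\limsup_t(f(x_{l_t})-f(x_{k_t}))\le-2\eps'$.
This contradicts the bound just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
It suffices to work on the event that all iterates lie in a given ball $X$ and the variation bound holds.
Then $\nu=0$, so by Theorem~\ref{thm:limit}, $f(x_k)$ converges to some $f^*$ and all limit points are stationary.
It remains to show that $(x_k)$ converges.

Call $\{2^t,\dots,2^{t+1}-1\}$ stage $t$, and divide it into blocks of length $P_t=2^{\lfloor\vartheta t/2\rfloor}$.
Number all blocks consecutively by $j$, and let $\sum^{(t)}$ denote summation over the blocks of stage $t$.
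In that stage, $\tau_j\le\alpha_0P_t2^{-t}$ and $\sum^{(t)}\tau_j\le\alpha_0$.
The relative change of $\alpha_k$ within a block is at most $P_t2^{-t}$.
Therefore
\[
  \textstyle\sum^{(t)}\tau_j\omega_j\le\sum^{(t)}\tau_j\sigma_j+O\bigl(P_t^{-1}+P_t2^{-\vartheta t}+P_t2^{-t}\bigr).
\]
By Lemma~\ref{lem:sampling}, Markov's inequality and the Borel--Cantelli lemma, $\sum^{(t)}\tau_j\sigma_j\le P_t^{-1/4}$ for all large $t$, almost surely.

Call a nonnegative sequence $(r_j)$ \emph{negligible} if $\sum^{(t)}\tau_jr_j$ decays at least geometrically in $t$.
Sums of negligible sequences are negligible.
By H\"older's inequality, so are their powers with exponent in $(0,1]$.
We have shown that $\omega_j$ and $\tau_j$ are negligible.
Hence so is $\psi(\omega_j)\le C\omega_j^\beta$.
The tail $W_j=\sum_{l\ge j}\tau_l\psi(\omega_l)$ decays geometrically with the stage of $j$, so it too is negligible.

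We finish with a perturbed form of the usual finite-length argument \cite{abs}.
Let $\bar x_j$ be the first iterate of block $j$, and put $E_j=f(\bar x_j)-f^*+CW_j$, with $C$ as in \eqref{eq:descent}.
Then $E_j-E_{j+1}\ge c\tau_jU_j^2$ and $E_j\to0$, so $E_j\ge0$.
For large $j$, Lemma~\ref{lem:values}(c) with $\delta=M\tau_j$ and \eqref{eq:speed} give
\[
  E_j^\mu\le C(U_j+r_j),\qquad r_j=\psi(\omega_j)^{1/2}+\tau_j^{\mu'}+W_j^\mu ,
\]
and $(r_j)$ is negligible.
If $E_j>0$, concavity yields
\[
  E_j^{1-\mu}-E_{j+1}^{1-\mu}\ge(1-\mu)\frac{E_j-E_{j+1}}{E_j^\mu}\ge c\tau_j\frac{U_j^2}{U_j+r_j}\ge c\tau_j(U_j-r_j).
\]
If $E_j=0$, then $E_{j+1}=U_j=0$, and the inequality between the outer terms still holds.
Summing over $j$ gives $\sum_j\|\bar x_{j+1}-\bar x_j\|=\sum_j\tau_jU_j<\infty$.
Thus $(\bar x_j)$ converges.
Every iterate of block $j$ is within $M\tau_j\to0$ of $\bar x_j$, so $(x_k)$ converges as well.
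\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Use the $T/P$ blocks that start at multiples of $P$.
Each has $M\tau=\delta$ and $\omega=1/P+\sigma$.
By Lemma~\ref{lem:sampling} and Jensen's inequality, $\E\psi(\omega)\le C'P^{-\beta/2}$.
Sum \eqref{eq:combined} over the blocks on the event $\{x_0,\dots,x_T\in X\}$, and divide by $c\tau T/P$.
The expectation in the theorem is then at most
\[
  C''\Bigl(\frac{P\,(\max_Xf-\min_Xf)}{\delta T}+P^{-\beta/2}\Bigr).
\]
This is at most $\eps^2$ if $q=4/\beta$ and the constant $C$ in the statement is large enough.

For the last assertion, suppose that $\Gamma_\delta(x_k)>\eps$ for all $k<T$.
Consider a block that starts in $\{f\le f(x_0)\}$, with all earlier iterates in $X$.
By induction over its steps, it travels at most $M\tau\le1$ and stays in $X$.
In case (W) we have $\omega\le C'/P$.
For large $C$, \eqref{eq:combined} then shows that the block decreases $f$ by at least $c\tau\eps^2/2$, so the next block also starts in the level set.
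After $T/P$ blocks, $f$ has decreased by at least $cC/(2M)$.
For large $C$ this exceeds $\max_Xf-\min_Xf$, a contradiction.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Constants in $O(\cdot)$ depend only on the parameters \eqref{eq:parameters}.
We take $b$ small in terms of those parameters, and then $k$ large.
Let $a_k\in\{4,-1\}$ be the piece selected at $x_k$. Then
\[
  \tilde g_k=Q_kx_k+a_ke_1,\qquad Q_k=\begin{pmatrix}1&a_kb\\a_kb&1\end{pmatrix}.
\]
This subgradient never vanishes: it could do so only at the minimizer, where it equals $-e_1$.
Hence $s_k\ne0$.

We repeatedly use the following consequence of $\sum_k\alpha_k=\infty$.
\begin{itemize}
\item[(E)] Suppose that, for large $k$, $t_{k+1}\le t_k-c\alpha_k$ when $t_k\ge\bar t$, and $t_{k+1}\le\bar t+o(1)$ otherwise. Then $\limsup t_k\le\bar t$.
\end{itemize}

\emph{Step 1: boundedness.}
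Let $R_0=16\Lambda/\lambda$ and $b\le1/(4R_0)$.
We have $\|\tilde g_k-x_k\|\le4+4b\|x_k\|$.
When $\|x_k\|\ge R_0$, this gives $\Lambda\|\tilde g_k-x_k\|\le\lambda\|x_k\|/2$, and hence
\[
  \|x_{k+1}\|^2\le(1-\lambda\alpha_k+4\Lambda^2\alpha_k^2)\|x_k\|^2 .
\]
By (E), eventually $\|x_k\|\le2R_0$.
From then on $\|s_k\|=O(\alpha_k)$ and $1+bz_k\ge\frac12$.
So $a_k=4$ if $u_k>0$, and $a_k=-1$ otherwise.
Say that step $k$ \emph{crosses} if $a_{k+1}\ne a_k$.

\emph{Step 2: the matrix after a crossing step.}
The gradients of the two pieces differ by $5(1+bz,\,bu)$, so $\|y_k\|\ge2$ for large $k$.
Strong convexity gives $s_k^\top y_k>0$.
Therefore $\theta_k\ge1-\eta$, and $\|\hat y_k\|\ge1-\eta$ for large $k$.
Any matrix built with this pair last satisfies $H\hat y_k=s_k$ and violates \eqref{eq:limits}, so the memory is emptied.
Moreover, $y_k^\top y_k/s_k^\top y_k\ge\|y_k\|/\|s_k\|\to\infty$.
Thus $H_{k+1}=h^*I$, where $h^*$ is $\overline\gamma$ or $\underline\gamma$ according to the scaling convention.

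\emph{Step 3: the matrix after a noncrossing step.}
Put $Q=Q_k=Q_{k+1}=I+O(b)$.
Then $y_k=Qs_k$ and $h_{k+1}=1+O(b)$, so $\hat y_k=y_k$ for small $b$.
By Step 2, for large $k$ all stored pairs come from the current piece and have this form.
For such a pair, the matrix $V$ in \eqref{eq:bfgs} is an orthogonal projector for the inner product defined by $Q$, and the update maps $H-Q^{-1}$ to $V(H-Q^{-1})V^\top$.
Any product of these projectors has norm at most $2$, and $h_{k+1}I-Q^{-1}=O(b)$.
So every matrix built from these pairs equals $I+O(b)$ and satisfies \eqref{eq:limits}.
The newest pair is therefore kept, and
\begin{equation}\label{eq:learned}
  H_{k+1}-Q^{-1}=O(b),\qquad (H_{k+1}-Q^{-1})y_k=0 .
\end{equation}

\emph{Step 4: approach to the kink.}
By Steps 2 and 3, $H_k=h(I+O(b))$ with $h\in\{1,h^*\}$. Hence
\[
  H_k\tilde g_k=h\bigl(u_k+a_k+O(b),\ z_k+O(b)\bigr).
\]
The number $u_k+a_k$ has the sign of $a_k$ and modulus at least $1$.
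Applying (E) to $|u_k|$, with any $\bar t>0$, gives $u_k\to0$.
Applying it to $|z_k|$ gives $z_k=O(b)$ eventually.
Thus $\tilde g_k=a_ke_1+O(b)$, and each $s_k$ is a multiple of a vector $e_1+O(b)$.

\emph{Step 5: motion along the kink.}
Suppose that step $k-1$ does not cross.
Then $y_{k-1}$ is a nonzero multiple of a vector $e_1+O(b)$, so \eqref{eq:learned} gives $(H_k-Q_k^{-1})\tilde g_k=O(b^2)$.
The second coordinate of $Q_k^{-1}\tilde g_k=x_k+a_kQ_k^{-1}e_1$ is $z_k-a_k^2b/(1-a_k^2b^2)$, which is at most $z_k-b$.
For small $b$, it follows that
\begin{equation}\label{eq:uphill}
  z_{k+1}\ge z_k+\alpha_k(b/2-z_k).
\end{equation}
If step $k-1$ crosses, then $H_k=h^*I$, and $u_k\to0$ gives
\begin{equation}\label{eq:plain}
  z_{k+1}=z_k-\alpha_k\bigl(h^*z_k+o(1)\bigr).
\end{equation}

\emph{Step 6: five consecutive steps cannot all cross.}
If they did, the last four would use the matrix $h^*I$ and alternate between the pieces.
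Among them would be three steps $j-1$, $j$, $j+1$ on the pieces $-1$, $4$, $-1$.
Since $\alpha_{j-1}+\alpha_{j+1}\le3\alpha_j$,
\[
  u_{j+2}-u_{j-1}\le h^*\alpha_j\bigl(3-4+O(b)\bigr)<0 .
\]
But $u_{j-1}\le0$, so $u_{j+2}<0$ and step $j+1$ does not cross.

\emph{Step 7: conclusion.}
By Step 6, \eqref{eq:uphill} holds at least once in any five consecutive iterations.
Put $\bar z=b/(320\overline\gamma)$.
If $z_k\le\bar z$, then \eqref{eq:uphill}, \eqref{eq:plain} and $\alpha_{k+4}\ge\alpha_k/16$ give
\[
  z_{k+5}-z_k\ge\alpha_k\Bigl(\frac b{32}-5\overline\gamma\bar z-o(1)\Bigr)=\alpha_k\Bigl(\frac b{64}-o(1)\Bigr).
\]
By monotonicity, $\sum_t\alpha_{5t}=\infty$.
Applying (E) to the sequence $-z_{5t}$ gives $\liminf_tz_{5t}\ge\bar z$.
Since $s_k\to0$, we conclude that $\liminf_kz_k\ge\bar z$.
\end{proof}

\end{document}
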